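# Duality in robust least squares: How far symmetry can replace concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uncertain least squares problems, primal worst can exceed dual best by an infinite factor. We bound this factor when the nominal matrix has rank less than its number of rows $m$ and the convex compact uncertainty set is invariant under a group acting on the rows. For signed permutations we find the worst factor in all dimensions, up to absolute constants. With $n\sim\alpha m$ unknowns, $0<\alpha<1$, it is $(\frac12+o(1))\sqrt{\ln m/(1-\alpha)}$. Among closed orthogonal groups containing $-I$, exactly those transitive on the sphere guarantee equality. If the number of unknowns is unrestricted, no finite group guarantees a factor of smaller order than $\sqrt{\ln m}$.

*Keywords:* Robust optimization; Optimistic counterpart; Least squares; Majorization; Restricted invertibility

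## 1. Introduction

Consider the uncertain least squares problem

$$\text{(LS)}\qquad \min_{x\in\mathbb R^n}\ f(x;\Delta)\equiv\|(A_0+\Delta)x-b\|,$$

where $\|\cdot\|$ is the Euclidean norm, $A_0\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are given, and $\Delta$ ranges over a nonempty convex compact set $\mathcal U$. Its robust counterpart ("primal worst") is

$$\text{(R-LS)}\qquad \min_x\ F(x)\equiv\max_{\Delta\in\mathcal U}f(x;\Delta).$$

The optimistic counterpart of its dual ("dual best") is

$$\text{(OD-LS)}\qquad \max\{b^T\lambda:\ \|\lambda\|\le1,\ (A_0+\Delta)^T\lambda=0\text{ for some }\Delta\in\mathcal U\}.$$

The value of the last problem is $\max_\Delta\min_x f(x;\Delta)$, the largest residual that a single scenario can force. It never exceeds val(R-LS).

Beck and Ben-Tal [1] proved that primal worst equals dual best for regular convex programs whose functions are *concave* in the uncertain parameters. Zhen, Kuhn and Wiesemann [14] built a general theory of convex–concave robust problems on this principle. The function $f$, however, is convex in $\Delta$, and [1, Example 4.2] is a scalar instance of (LS) in which the two values are $1$ and $0$. Chen and Kelley [5] give a similar example with a square matrix and an uncertain right-hand side.

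Jeyakumar and Li [9] and Boţ, Jeyakumar and Li [4] characterized robust duality by constraint qualifications, which do not measure the gap when they fail. For two-stage packing problems, Bertsimas, Goyal and Lu [3] bounded a related gap by a measure of nonconvexity. We know of no published bounds on the ratio val(R-LS)/val(OD-LS) for the classes of sets studied here.

In this paper we ask how much of the principle survives when concavity is replaced by *symmetry*. Many uncertainty sets used in regression are unchanged when the rows of $\Delta$ are permuted or multiplied by $-1$. Our main result (Theorem 4.1) implies that for such sets, and for all $m>n$, the worst ratio is of order

$$\sqrt{\frac{m}{m-n}\,\min\Big\{n,\ \ln\Big(2+\frac{m-n}{\ln m}\Big)\Big\}}.\tag{1.1}$$

In particular, it is of order $\sqrt{\min\{n,\ln m\}}$ when $m\ge2n$. We also find the leading constant when $n$ is proportional to $m$.

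Section 2 gives two lemmas, one that merges several scenarios into one and one that constructs instances with a large gap. In Section 3 we identify the groups that guarantee equality and show, using a theorem of Green [8], that every finite group admits a ratio of order at least $\sqrt{\ln m}$. Section 4 states the main theorem and proves its lower bounds. The last section proves the matching upper bounds and extends them to conic quadratic programs.

## 2. Invariant uncertainty sets

Throughout, $\mathcal G$ is a closed group of orthogonal $m\times m$ matrices that contains $-I$, and $\mathcal B$ is the group of signed permutation matrices. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The set $\mathcal U$ is *$\mathcal G$-invariant* if $Q\Delta\in\mathcal U$ for all $Q\in\mathcal G$ and $\Delta\in\mathcal U$. No symmetry is required of $A_0$ or $b$. For integers $1\le r\le n$ with $r<m$, let $\Gamma_{\mathcal G}(m,n,r)$ be the smallest $\gamma$ such that

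$$\text{val(R-LS)}\le\gamma\cdot\text{val(OD-LS)}$$

for every $A_0\in\mathbb R^{m\times n}$ of rank at most $r$, every $b$, and every $\mathcal G$-invariant convex compact $\mathcal U$. It is $\infty$ if no such $\gamma$ exists. The choice $r=n<m$ covers all overdetermined problems.

**Example 2.1** (*Standard sets*). The Frobenius and spectral norm balls of [7], and the feature-wise sets $\{\Delta:\|\Delta e_j\|\le\rho_j\ \forall j\}$ of [13], are invariant under all orthogonal matrices. The interval sets $\{\Delta:|\Delta_{ij}|\le\rho_j\ \forall i,j\}$ and the balls of entrywise and induced $\ell_p$ norms [2] are $\mathcal B$-invariant. So are their intersections, which include budgeted sets. □

**Example 2.2** (*Infinite ratios*). Let $A_0=2I$, let $b\ne0$, and let $\mathcal U$ be the unit Frobenius ball. Every $A_0+\Delta$ is nonsingular, so val(OD-LS) $=0<$ val(R-LS). The condition $r<m$ is therefore needed.

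Next, take a unit vector $v\in\mathbb R^m$ and set $n=1$, $A_0=2v$, $b=-2v$ and $\mathcal U=\{tv:|t|\le1\}$. This reproduces the example of [1], with values $1$ and $0$. The set $\mathcal U$ is invariant under sign changes if $v=e_1$, and under permutations if $v$ has equal entries. Hence neither kind of symmetry gives a finite ratio on its own. □

We use the notation

$$\mathcal C(\lambda)=\operatorname{conv}\{Q\lambda:Q\in\mathcal G\},\qquad h(\lambda,s)=\max_{Q\in\mathcal G}\lambda^TQs.$$

Thus $h(\lambda,\cdot)$ is the support function of $\mathcal C(\lambda)$. When both arguments lie in the unit ball, $0\le h\le1$ and $h$ is 1-Lipschitz in each of them.

We say that $(A_0,b)$ has the *merging property* $M(\gamma)$ if, for all $\mu_0,\dots,\mu_n$ in the unit ball of $\mathbb R^m$ and every convex combination $\bar\mu$ of them, there is a vector $\lambda$ with

$$\|\lambda\|\le\gamma,\qquad A_0^T\lambda=A_0^T\bar\mu,\qquad b^T\lambda\ge b^T\bar\mu,\qquad \mu_0,\dots,\mu_n\in\mathcal C(\lambda).\tag{2.1}$$

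**Lemma 2.1.** *Suppose that $M(\gamma)$ holds and that $\mathcal U$ is $\mathcal G$-invariant. For every $x^*$ and every $g\in\partial F(x^*)$ there is a scenario $\Delta\in\mathcal U$ such that*

$$F(x^*)+g^T(x-x^*)\le\gamma f(x;\Delta)\quad\text{for all }x.\tag{2.2}$$

*In particular,* $\text{val(R-LS)}\le\gamma\cdot\text{val(OD-LS)}$.

**Proof.** The function $F$ is the maximum of the affine functions $\mu^T(b-(A_0+\Delta)x)$ over the compact set $\{\|\mu\|\le1\}\times\mathcal U$. Hence $g$ is a convex combination of gradients of functions active at $x^*$. By Carathéodory's theorem, $n+1$ of them suffice, so

$$F(x^*)+g^T(x-x^*)=\sum_{j=0}^n\theta_j\mu_j^T\big(b-(A_0+\Delta_j)x\big),\tag{2.3}$$

where $\theta_j\ge0$ and $\sum\theta_j=1$. Let $\bar\mu=\sum\theta_j\mu_j$ and choose $\lambda$ as in (2.1). Then $\mu_j=S_j^T\lambda$ for some $S_j\in\operatorname{conv}\mathcal G$. By invariance and convexity,

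$$\Delta=\sum_j\theta_jS_j\Delta_j\in\mathcal U.$$

The right-hand side of (2.3) equals

$$\bar\mu^Tb-\bar\mu^TA_0x-\lambda^T\Delta x\ \le\ \lambda^T\big(b-(A_0+\Delta)x\big)\ \le\ \gamma f(x;\Delta),$$

which proves (2.2). Finally, $F$ is the restriction of a seminorm to an affine subspace, so it has a minimizer $x^*$. Taking $g=0$ there gives the last assertion. □

**Remark 2.1.** The same proof applies when $b$ is also perturbed by a vector $\delta$, provided that the set of matrices $[\Delta\ \ \delta]$ is convex, compact and invariant. All the upper bounds below therefore hold in that setting as well. The lower bounds use a certain $b$.

**Lemma 2.2.** *Let $s_1,\dots,s_L\in\mathbb R^m$ be unit vectors, let $E\subset\mathbb R^m$ be a subspace of codimension $d\ge1$, and set*

$$\eta=\max\Big\{\frac1L\sum_{j=1}^Lh(\lambda,s_j):\ \lambda\in E,\ \|\lambda\|\le1\Big\}.$$

*If $r\ge d$ and $n\ge L+d-1$, then $\Gamma_{\mathcal G}(m,n,r)\ge1/\eta$.*

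**Proof.** Let the vector $a$ and the $d-1$ columns of a matrix $N$ form an orthonormal basis of $E^\perp$. For $\tau>0$ define

$$A_0=[\,\underbrace{\tau a\ \cdots\ \tau a}_{L}\ \ N\ \ 0\,],\qquad b=\tau a,\qquad \mathcal U=\operatorname{conv}\{Qs_je_j^T:\ Q\in\mathcal G,\ j\le L\}.$$

The matrix $A_0$ has rank $d$, and $\mathcal U$ is convex, compact and invariant.

Given $x$, put $\sigma=x_1+\dots+x_L$. Then $\|A_0x-b\|\ge\tau|1-\sigma|$, and $|x_j|\ge|\sigma|/L$ for some $j\le L$. Averaging $f^2$ over the two scenarios $\pm s_je_j^T$ and using the Cauchy–Schwarz inequality, we obtain

$$F(x)^2\ge\tau^2(1-\sigma)^2+\frac{\sigma^2}{L^2}\ge\frac1{L^2+\tau^{-2}}.\tag{2.4}$$

Now let $\lambda$ be feasible for (OD-LS), with scenario $\Delta$ and value $v=b^T\lambda>0$. For $j\le L$, the $j$th column of $\Delta$ is $t_jS_js_j$, where $S_j\in\operatorname{conv}\mathcal G$, $t_j\ge0$ and $\sum t_j=1$. The equation $(A_0+\Delta)^T\lambda=0$ gives $N^T\lambda=0$ and

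$$v=-t_j\lambda^TS_js_j\le t_jh(\lambda,s_j)\le1,\qquad j=1,\dots,L.$$

Every $t_j$ is therefore positive. Since $\sum1/t_j\ge L^2$, it follows that

$$v\le\frac1{L^2}\sum_{j=1}^Lh(\lambda,s_j).\tag{2.5}$$

The distance from $\lambda$ to its projection on $E$ is $a^T\lambda=v/\tau\le1/\tau$. Thus val(OD-LS) $\le(\eta+1/\tau)/L$. Comparing this with (2.4) and letting $\tau\to\infty$ proves the lemma. □

## 3. Groups for which primal worst equals dual best

A group is *transitive* if it maps any unit vector to any other.

**Theorem 3.1.** *Let $m\ge2$.*

(i) *The equality $\Gamma_{\mathcal G}(m,n,r)=1$ holds for all $1\le r\le n$ with $r<m$ if and only if $\mathcal G$ is transitive.*

(ii) *If $\mathcal G$ is finite, then $\Gamma_{\mathcal G}(m,n,1)\ge c\sqrt{\ln m}$ for some $n$, which may be larger than $m$.*

**Proof.** Suppose that $\mathcal G$ is transitive and rank $A_0<m$. Choose $\nu\ne0$ with $A_0^T\nu=0$ and $b^T\nu\ge0$. Given $\bar\mu$ in the unit ball, choose $t\ge0$ so that $\lambda=\bar\mu+t\nu$ has norm one. Then $\mathcal C(\lambda)$ is the whole unit ball. Hence $M(1)$ holds, and Lemma 2.1 gives equality.

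For the remaining claims, let $\pi$ be a probability measure on the unit sphere. Partition the sphere into finitely many small cells, move the mass of each cell to one of its points, and approximate the masses by rationals. Since $h$ is Lipschitz, this approximates $\int h(\lambda,s)\,d\pi(s)$ by averages $\frac1L\sum h(\lambda,s_j)$, uniformly over $\|\lambda\|\le1$. Lemma 2.2, with any hyperplane $E$, yields

$$\sup_n\Gamma_{\mathcal G}(m,n,1)\ \ge\ \Big(\max_{\|\lambda\|=1}\int h(\lambda,s)\,d\pi(s)\Big)^{-1}.\tag{3.1}$$

If $\mathcal G$ is not transitive, let $\pi$ be uniform. The orbit of a unit vector $\lambda$ is a closed proper subset of the sphere, and $h(\lambda,s)<1$ for $s$ outside it. By compactness, the maximum in (3.1) is less than one. This completes (i).

For (ii) we use a result of Green [8, Definition 1.6 and Theorem 1.8]. For every finite group of unitary $m\times m$ matrices, there is a probability measure $\pi'$ on the unit sphere of $\mathbb C^m$ such that

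$$\int\max_Q|\langle Q\lambda,w\rangle|^2\,d\pi'(w)\le\frac1{1+c\ln m}\quad\text{for every unit vector }\lambda.$$

As in [8, Lemma 1.4], let $s(w)$ be the longer of $\operatorname{Re}w$ and $\operatorname{Im}w$, normalized to unit length. For real $\lambda$ we have $h(\lambda,s(w))\le\sqrt2\max_Q|\langle Q\lambda,w\rangle|$. If $\pi$ is the law of $s(w)$, the right-hand side of (3.1) is therefore at least $\sqrt{(1+c\ln m)/2}$. □

By part (i), the strict inequality found in [1] for the Frobenius ball can occur only when $A_0$ has full row rank. It never occurs in an overdetermined problem. The next section shows that signed permutations attain the order in part (ii). Green's theorem is not used again.

## 4. The gap under signed permutations

From now on $\mathcal G=\mathcal B$, unless stated otherwise. We write $q=m-r$ and

$$\Phi(m,n,r)=\frac mq\,\min\Big\{n,\ \ln\Big(2+\frac q{\ln m}\Big)\Big\}.$$

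**Theorem 4.1.** *For all $1\le r\le n$ with $r<m$,*

$$c\,\Phi(m,n,r)\le\Gamma_{\mathcal B}(m,n,r)^2\le C\,\Phi(m,n,r).\tag{4.1}$$

*If, in addition, $m\to\infty$, $r/m\to\alpha\in[0,1)$ and $n/\ln m\to\infty$, then*

$$\Gamma_{\mathcal B}(m,n,r)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\ln m}{1-\alpha}}.\tag{4.2}$$

Let $\lambda^*$ be the nonincreasing rearrangement of $(|\lambda_1|,\dots,|\lambda_m|)$, and let $T_k(\lambda)=\lambda_1^*+\dots+\lambda_k^*$. Each $T_k$ is a norm, and $T_k(\lambda)\le\sqrt k\,\|\lambda\|$. As $k$ grows, $T_k$ is nondecreasing and $T_k/k$ is nonincreasing. With $s^*_{m+1}=0$,

$$h(\lambda,s)=(\lambda^*)^Ts^*=\sum_{k=1}^m(s_k^*-s_{k+1}^*)\,T_k(\lambda).\tag{4.3}$$

Comparing support functions gives the classical majorization criterion

$$T_k(\mu)\le T_k(\lambda)\text{ for all }k\quad\Longrightarrow\quad\mu\in\mathcal C(\lambda).\tag{4.4}$$

Let $u_k$ be the unit vector whose first $k$ entries equal $1/\sqrt k$. We also put

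$$\omega_i=\sqrt i-\sqrt{i-1},\qquad\Omega_K=\sum_{i=1}^K\omega_i^2.$$

The sequence $\omega_i$ is decreasing, and $\omega_1+\dots+\omega_k=\sqrt k$. Since $\frac1{4i}\le\omega_i^2\le\frac1{4(i-1)}$ for $i\ge2$,

$$\tfrac14\ln K+\tfrac34\le\Omega_K\le\tfrac14\ln K+\tfrac54.\tag{4.5}$$

Flat vectors at geometric scales, and a vector with entries of order $i^{-1/2}$, are used in [8] to estimate widths of orbits. The first of these ideas already gives an explicit instance with a large gap.

**Example 4.1.** Let $n\ge2$ and $m\ge4^{n-1}$. Let every column of $A_0$ equal $e_1$, and let $b=e_1$. A basic perturbation selects one column $j$ and changes $4^{j-1}$ of its entries by $\pm2^{1-j}$ each. Let $\mathcal U$ be the convex hull of the basic perturbations.

This is the instance of Lemma 2.2 with $\tau=d=1$, $L=n$ and $s_j=u_{4^{j-1}}$. Since $s_i^Ts_j=2^{-|i-j|}$, we have $\|\sum s_j\|^2\le3n$. From (2.4), (2.5) and (4.3),

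$$\text{val(R-LS)}\ge\frac1{\sqrt{n^2+1}},\qquad\text{val(OD-LS)}\le\frac{\sqrt3}{n^{3/2}}.$$

The ratio is at least $\sqrt{n/6}$, however large $m$ is. □

To obtain the factor $m/q$ and the constant $\frac12$, we must choose the scales more carefully and use the subspace $E$. Let $P_E$ be the orthogonal projector onto $E$, and set

$$\beta_K(E)=\max\{\|P_Ey\|:\ \|y\|\le1,\ y\text{ has at most }K\text{ nonzero entries}\}.$$

**Lemma 4.1.** *Let $1\le L\le n$ and $1\le K\le m$, and let $E$ have codimension $\min\{r,n-L+1\}$. Then*

$$\Gamma_{\mathcal B}(m,n,r)^2\ge\frac1{\beta_K(E)^2}\Big(\frac1L+\frac1{\Omega_K}\Big)^{-1}.$$

**Proof.** The vector $\omega=(\omega_1,\dots,\omega_K,0,\dots,0)^T$ is nonnegative and nonincreasing, so $\omega=\sum_{k\le K}c_ku_k$ with $c_k\ge0$. Since $\omega^Tu_k=1$ for $k\le K$, we have $\sum c_k=\|\omega\|^2=\Omega_K$.

Following Maurey's empirical method, draw $s_1,\dots,s_L$ independently, each equal to $u_k$ with probability $c_k/\Omega_K$. Their common mean is $\omega/\Omega_K$. Their average $\bar s$ therefore satisfies

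$$\mathbb E\|\bar s\|^2=\frac1L+\Big(1-\frac1L\Big)\frac1{\Omega_K}.$$

Fix an outcome with $\|\bar s\|^2\le1/L+1/\Omega_K$. If $\lambda\in E$ and $\|\lambda\|\le1$, then by (4.3) there is $Q\in\mathcal B$ such that

$$\frac1L\sum_jh(\lambda,s_j)=(\lambda^*)^T\bar s=\lambda^TQ\bar s\le\|P_EQ\bar s\|\le\beta_K(E)\|\bar s\|.$$

The result follows from Lemma 2.2. □

The next lemma is the standard upper estimate for random projections of sparse vectors.

**Lemma 4.2.** *Let $1\le p<m$ and $K\ge1$, and suppose that $\delta=3\sqrt{K\ln(3m)}$ is less than $\sqrt m$. Then some subspace $E$ of dimension $p$ satisfies*

$$\beta_K(E)\le\frac{\sqrt p+\delta}{\sqrt m-\delta}.$$

**Proof.** Choose $E$ uniformly at random, and fix a coordinate subspace of dimension $K$. Let $H$ be an $m\times K$ standard Gaussian matrix, and let $H'$ consist of its first $p$ rows. By rotation invariance, the norm of $P_E$ on the coordinate subspace has the same law as $\max_{y\ne0}\|H'y\|/\|Hy\|$. This is at most $\sigma_{\max}(H')/\sigma_{\min}(H)$.

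By [6, Theorem II.13], each of the events

$$\sigma_{\max}(H')\ge\sqrt p+\sqrt K+t,\qquad\sigma_{\min}(H)\le\sqrt m-\sqrt K-t$$

has probability at most $e^{-t^2/2}$. Take $t=\sqrt{2K\ln(3m)}$, so that $\sqrt K+t\le\delta$. There are at most $m^K$ coordinate subspaces, and hence the bound fails with probability at most $2\cdot3^{-K}<1$. □

**Proof of the lower bounds in Theorem 4.1.** Since $n\ge r$, the dimension $p$ of the subspace in Lemma 4.1 satisfies $q\le p\le q+L-1$.

Suppose first that $q<36\ln(3m)$. Then $q/\ln m\le108$, so $\Phi\le Cm/q$. Split the coordinates into $q$ blocks, each of size at least $\lfloor m/q\rfloor\ge m/(2q)$. Let $E$ consist of the vectors that are constant on each block. Then $\beta_1(E)^2\le2q/m$, and Lemma 4.1 with $K=L=1$ gives $\Gamma_{\mathcal B}^2\ge m/(4q)$.

Otherwise, take

$$K=\Big\lfloor\frac q{36\ln(3m)}\Big\rfloor\ge1,\qquad L=\min\{n,\lceil\Omega_K\rceil\}.$$

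Then $L\le K\le q$, so $p\le2q$. Moreover $\delta\le\sqrt q/2$. Lemma 4.2 gives a subspace with $\beta_K(E)\le4\sqrt{q/m}$, and Lemma 4.1 gives

$$\Gamma_{\mathcal B}^2\ge\frac m{32q}\min\{n,\Omega_K\}.$$

Since $q/\ln m\le216K$, inequality (4.5) implies $\Omega_K\ge c\ln(2+q/\ln m)$. This proves the lower bound in (4.1).

Under the assumptions of (4.2), take instead $K=\lfloor m/\ln^2m\rfloor$ and $L=\min\{n,\lfloor\sqrt m\rfloor\}$. Then $\delta=o(\sqrt m)$ and $p/m\to1-\alpha$, so we can arrange that $\beta_K(E)^2\le1-\alpha+o(1)$. Also $\Omega_K=(\frac14+o(1))\ln m$ and $L/\Omega_K\to\infty$. Lemma 4.1 yields the lower bound in (4.2). □

## 5. The matching upper bounds

Fix a subspace $E\subseteq\ker A_0^T$ of dimension $q$. By (4.4), to verify the merging property we need a short vector in $\bar\mu+E$ whose norms $T_k$ are all large at once. The difficulty is that $E$ is arbitrary.

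Our first tool is the restricted invertibility principle of Bourgain and Tzafriri, in the form due to Spielman and Srivastava [12]; see also [10, Theorem 1.1]. If a $q\times m$ matrix $V$ has orthonormal rows and $1\le K<q$, then some set $S$ of $K$ columns satisfies

$$\sigma_{\min}(V_S)\ge\big(1-\sqrt{K/q}\big)\sqrt{q/m}.$$

Let the rows of $V$ span $E$. Given $z\in\mathbb R^K$, let $y$ be the least-norm solution of $V_S^Ty=z$, and put $\nu=V^Ty$. Thus there is one set $S$ of size $K$ such that every $z\in\mathbb R^K$ has an extension

$$\nu\in E,\qquad\nu_S=z,\qquad\|\nu\|\le\frac{\sqrt{m/q}}{1-\sqrt{K/q}}\,\|z\|.\tag{5.1}$$

For $K\le q/2$, the last bound is at most $4\sqrt{m/q}\,\|z\|$. This will handle small values of $k$. The next lemma handles the others.

**Lemma 5.1.** *Let $W\subseteq\mathbb R^m$ be a subspace of dimension $p\ge2$. Let $M_1$ and $M_2$ be the maxima of $T_p$ and $T_m$, respectively, over its unit sphere. Put*

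$$\ell=\begin{cases}\min\{p,\ln m\}&\text{if }p\le m^{1/4},\\1&\text{otherwise.}\end{cases}$$

*Then $M_1M_2\ge p$ and $M_1\ge p\sqrt{\ell/(12m)}$.*

**Proof.** A vertex $\xi$ of the polytope $W\cap[-1,1]^m$ has at least $p$ entries equal to $\pm1$. Hence $T_p(\xi)=p$. Also $T_m(\xi)\ge\|\xi\|^2$, and so $M_1M_2\ge p$. Since $M_2\le\sqrt m$, this proves the second inequality as well when $p>m^{1/4}$.

Suppose that $p\le m^{1/4}$, and let $\xi$ be uniform on the unit sphere of $W$. Its $i$th entry has the law of $\rho_i\theta_1$, where $\theta$ is uniform on the unit sphere of $\mathbb R^p$ and $\rho_i=\|P_We_i\|$. Note that $\sum\rho_i^2=p$. For $0<t\le\frac12$,

$$\Pr(\theta_1^2\ge t/2)\ge\tfrac12\Pr(\theta_1^2+\theta_2^2\ge t)=\tfrac12(1-t)^{(p-2)/2}\ge\tfrac12e^{-tp}.$$

With $t=\ell/(2p)$ and $\varepsilon^2=\ell/(12m)$, this gives

$$\Pr\big(p\theta_1^2/m\ge3\varepsilon^2\big)\ge\frac1{2\sqrt m}.$$

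Write $[y]_+=\max\{y,0\}$. The expression $[\rho_i^2\theta_1^2-\varepsilon^2]_+$ is convex in $\rho_i^2$, so Jensen's inequality yields

$$\mathbb E\sum_{i=1}^m[\xi_i^2-\varepsilon^2]_+\ge m\,\mathbb E\big[p\theta_1^2/m-\varepsilon^2\big]_+\ge\sqrt m\,\varepsilon^2\ge p^2\varepsilon^2.$$

Fix $\xi$ for which the sum is at least $p^2\varepsilon^2$. If at least $p$ entries exceed $\varepsilon$ in modulus, then $T_p(\xi)\ge p\varepsilon$. Otherwise,

$$T_p(\xi)^2\ge\sum_{|\xi_i|>\varepsilon}\xi_i^2\ge p^2\varepsilon^2.$$

In both cases $M_1\ge p\varepsilon$. □

**Lemma 5.2.** *Let $m\ge2$. Every subspace $E\subseteq\mathbb R^m$ of dimension $q\ge1$ contains a vector $\nu$ with*

$$T_k(\nu)\ge\sqrt k\quad(k=1,\dots,m),\qquad\|\nu\|^2\le C\,\frac mq\ln\Big(2+\frac q{\ln m}\Big).$$

**Proof.** Every vector satisfies $T_k(\nu)\ge\sqrt{k/m}\,\|\nu\|$. If $q\le3$, any $\nu\in E$ of norm $\sqrt m$ will therefore do.

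Let $q\ge4$ and $p=\lfloor q/2\rfloor\ge q/3$. Take $\ell\ge1$ from Lemma 5.1, and put $K=\lceil p/\ell\rceil\le p$. By (5.1), there are a set $S$ of size $K$ and a vector $\nu^0\in E$ such that

$$\nu^0_S=(\omega_1,\dots,\omega_K),\qquad\|\nu^0\|\le4\sqrt{m\Omega_K/q}.$$

Since $q-K\ge p$, there is a subspace $W\subset E$ of dimension $p$ whose vectors vanish on $S$. Every $\nu\in\nu^0+W$ satisfies $T_k(\nu)\ge\sqrt k$ for $k\le K$.

Let $\xi^1,\xi^2\in W$ be unit vectors attaining $M_1$ and $M_2$. One of the vectors $\xi^1$, $\xi^2$, $\xi^1+\xi^2$, call it $\xi$, satisfies

$$T_p(\xi)\ge M_1/2,\qquad T_m(\xi)\ge M_2/2.$$

Indeed, if the first two fail, the third succeeds by the triangle inequality.

Put $R=\sqrt{12m/p}$ and $\zeta=2R\xi$. For any norm $T$, the triangle inequality shows that at most one $t\in\{-2,0,2\}$ satisfies $T(\nu^0+t\zeta)<T(\zeta)$. We can thus choose $t$ so that $\nu=\nu^0+t\zeta$ satisfies both

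$$T_p(\nu)\ge RM_1\qquad\text{and}\qquad T_m(\nu)\ge RM_2.$$

For $K\le k\le p$, Lemma 5.1 gives

$$T_k(\nu)\ge\frac kp\,T_p(\nu)\ge k\sqrt{\ell/p}\ge\sqrt k.$$

For $k\ge p$ it gives

$$T_k(\nu)^2\ge T_p(\nu)\cdot\frac km\,T_m(\nu)\ge\frac{kR^2p}m\ge k.$$

It remains to bound the norm. We have $\|\nu\|\le\|\nu^0\|+8R$, so (4.5) gives $\|\nu\|^2\le C(m/q)(1+\ln K)$. If $p\le m^{1/4}$, then $K\le2+q/\ln m$. Otherwise $\ln m<4\ln p\le4\sqrt p$, and hence $K=p\le4(q/\ln m)^2$. In both cases $1+\ln K\le C\ln(2+q/\ln m)$. □

**Proof of the upper bounds in Theorem 4.1.** By Lemma 2.1, it suffices to verify the merging property. Let $\mu_0,\dots,\mu_n$ and $\bar\mu$ be given, and suppose that $\nu\in E$ satisfies

$$T_k(\nu)\ge2\max_jT_k(\mu_j),\qquad k=1,\dots,m.\tag{5.2}$$

Take $\lambda=\bar\mu\pm\nu$, with the sign chosen so that $b^T\lambda\ge b^T\bar\mu$. Then

$$T_k(\lambda)\ge T_k(\nu)-T_k(\bar\mu)\ge\max_jT_k(\mu_j).$$

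By (4.4), the conditions (2.1) hold with $\gamma=1+\|\nu\|$. Twice the vector of Lemma 5.2 satisfies (5.2). Hence $M(\gamma)$ holds with

$$\gamma^2\le C\,\frac mq\ln\Big(2+\frac q{\ln m}\Big).\tag{5.3}$$

If $q\le3$, or if $q<m/2$ (so that $n\ge r>q$), the logarithm in (5.3) is at most $Cn$, and (4.1) follows.

In the remaining case, let $K=\lfloor q/2\rfloor\ge m/6$ and define $z\in\mathbb R^m$ by $z_i=\max_j(\mu_j^*)_i$. This vector is nonincreasing, and it satisfies $\|z\|^2\le n+1$ and $T_k(z)\ge\max_jT_k(\mu_j)$. Use (5.1) to extend $12(z_1,\dots,z_K)$ to a vector $\nu\in E$. Then $\|\nu\|\le C\sqrt n$, and

$$T_k(\nu)\ge12\,T_{\min\{k,K\}}(z)\ge2T_k(z).$$

Thus (5.2) holds, and so does $M(C\sqrt n)$. Together with (5.3), this proves (4.1).

For (4.2) we must avoid the factor 2 in (5.2). Fix $0<\varepsilon<1$, let $K=\lfloor\varepsilon q\rfloor$, and let $S=\{i_1,\dots,i_K\}$ be the set in (5.1). Extend to $\nu\in E$ the vector with entries

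$$z_k=\omega_k+\frac{\sqrt m}K+|\bar\mu_{i_k}|,\qquad k=1,\dots,K,$$

and choose $\lambda=\bar\mu\pm\nu$ as before. For either sign, $|\lambda_{i_k}|\ge\omega_k+\sqrt m/K$. Consequently $T_k(\lambda)\ge\sqrt k$ for $k\le K$, and $T_k(\lambda)\ge\sqrt m$ for $k\ge K$. By (4.4), $\mathcal C(\lambda)$ contains the unit ball. Hence $M(\gamma)$ holds with

$$\gamma=1+\frac{\sqrt{m/q}}{1-\sqrt\varepsilon}\Big(\sqrt{\Omega_K}+\sqrt{m/K}+1\Big).$$

As $m\to\infty$, we have $q/m\to1-\alpha$, the ratio $m/K$ stays bounded, and $\Omega_K\le\frac14\ln m+\frac54$. Letting $\varepsilon\to0$ afterwards completes the proof of (4.2). □

Lemma 2.1 applies to every subgradient of $F$. The upper bounds therefore carry over to programs with several conic quadratic constraints under constraint-wise uncertainty. Consider

$$(\mathrm P_\gamma)\qquad\begin{array}{ll}\min&\gamma_0\|(A_0+\Delta_0)x-b_0\|+\varphi_0(x)\\ \text{s.t.}&\gamma_i\|(A_i+\Delta_i)x-b_i\|+\varphi_i(x)\le0,\quad i=1,\dots,J.\end{array}$$

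Here the $\varphi_i$ are finite convex functions on $\mathbb R^n$, and each $\Delta_i$ ranges over its own nonempty convex compact set $\mathcal U_i$. The matrix $A_i\in\mathbb R^{m_i\times n}$ has rank at most $r_i$, where $1\le r_i\le n$ and $r_i<m_i$. Write (P) for the problem with all $\gamma_i=1$. As before, the prefixes R and OD denote the robust counterpart and the optimistic counterpart of the Lagrangian dual.

**Corollary 5.1.** *Suppose that* (R-P) *has an optimal solution and satisfies Slater's condition. Suppose also that each $\mathcal U_i$ is invariant under a transitive group or under signed permutations. Put $\gamma_i=1$ in the first case and $\gamma_i=C\sqrt{\Phi(m_i,n,r_i)}$ in the second. Then*

$$\text{val(OD-P)}\le\text{val(R-P)}\le\text{val}(\text{OD-P}_\gamma).$$

*In particular, if all the groups are transitive, then primal worst equals dual best.*

**Proof.** The first inequality is weak duality. Let $F_i(x)=\max_{\Delta_i\in\mathcal U_i}\|(A_i+\Delta_i)x-b_i\|$, and let $x^*$ solve (R-P). By the Karush–Kuhn–Tucker conditions [11, Section 28], there are multipliers $y_i\ge0$, with $y_0=1$, and subgradients $g_i\in\partial F_i(x^*)$ such that

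$$\sum_{i=0}^Jy_i\big(F_i(x^*)+g_i^T(x-x^*)+\varphi_i(x)\big)\ge\text{val(R-P)}\quad\text{for all }x.$$

The proofs of Theorems 3.1 and 4.1 show that $(A_i,b_i)$ has the property $M(\gamma_i)$. For each $i$, choose $\Delta_i$ as in (2.2). With these scenarios and the multipliers $y_i$, the Lagrangian of $(\mathrm P_\gamma)$ is at least val(R-P) at every $x$. □
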